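# Exact sparsity of universal solvers, with and without a bound on the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ matrix of rank $r$. Machado, Fampa and Lee proved that extreme solutions of the linear program for a minimum 1-norm simultaneous least-squares/minimum-norm solver of $A$ have at most $\beta:=mn-(m-r)(n-r)$ nonzeros, and they left sharpness open. We prove that, for almost every $A$, no simultaneous solver has fewer than $\beta$ nonzeros, and the 1-norm minimizer is unique and sparsest. The same holds for almost every row and column scaling of any fixed matrix with connected row and column spaces. We then determine the whole trade-off between rank and sparsity. For almost every $A$ and for $r\le s\le\min\{m,n\}$, the sparsest simultaneous solver of rank at most $s$ has exactly $\beta+(m-s)(n-s)$ nonzeros if $s<2r$, and exactly $\beta$ if $s\ge 2r$. For minimum-rank least-squares solvers, we replace the known bound $r^2+(m-r)n$ by the sharp bound $r^2+(m-r)\min\{n,r^2\}$.

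**Keywords:** universal solver, generalized inverse, sparsity, rank, linear programming, matrix rigidity

## 1 Introduction

Fix $A\in\mathbb R^{m\times n}$ of rank $r\ge1$. A matrix $H\in\mathbb R^{n\times m}$ is a *universal least-squares solver* if $\theta=Hb$ minimizes $\|A\theta-b\|_2$ for every $b$. It is a *universal minimum-norm solver* if $Hb$ is the shortest solution of $A\theta=b$ whenever a solution exists. We call $H$ a *simultaneous solver* if it is both. The cost of applying $H$ is governed by its number of nonzeros, and we ask how small that number can be.

These solvers are described by Penrose's equations [Pen55], whose only common solution is the pseudoinverse $A^\dagger$:

$$\text{(P1) } AHA=A,\quad \text{(P2) } HAH=H,\quad \text{(P3) } (AH)^\top=AH,\quad \text{(P4) } (HA)^\top=HA .$$

**Theorem 1** (see [BG74, Chaps. 1–3]).

1. *$H$ is a universal least-squares solver $\iff$ P1+P3 holds $\iff AH=AA^\dagger$.*
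2. *$H$ is a universal minimum-norm solver $\iff$ P1+P4 holds $\iff HA=A^\dagger A$.*
3. *Under P1, $\operatorname{rank}(H)\ge r$, and equality is equivalent to P2.*

So the simultaneous solvers form the affine space $A^\dagger+\mathcal N_{134}$, and the minimum-rank least-squares solvers form $A^\dagger+\mathcal N_{123}$, where

$$\mathcal N_{134}:=\{N: AN=0,\ NA=0\},\qquad \mathcal N_{123}:=\{N: AN=0,\ NAA^\dagger=N\}.$$

Let $P^1_{134}$ and $P^1_{123}$ be the problems of minimizing the entrywise 1-norm over these two affine spaces. Each becomes a linear program on writing $H=H^+-H^-$ with $H^\pm\ge0$. A feasible $H$ is *extreme* if it comes from a vertex. Equivalently, no nonzero member of the relevant space $\mathcal N$ has its support inside that of $H$. We strengthen the following result.

**Theorem 2** ([MFL25, §4.1]). *Every extreme solution of $P^1_{134}$ has at most*

$$\beta:=mn-(m-r)(n-r)=r(m+n-r)$$

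*nonzeros.*

**Literature Overview.** [FFL16] proposed minimizing the 1-norm under subsets of P1–P4. For almost every $A$ of full row rank, [KKL13] showed that the sparsest right inverse has $m^2$ nonzeros, and [DG17] showed that the 1-norm minimizing right inverse is unique and attains this count. These are the closest precedents for our §2. Their problem separates by columns, whereas P3 and P4 together couple all rows and columns.

[XFLP21, Prop. 3.1] proved the sharp bound $mr$ for extreme solutions under P1+P3, and the bound $mr+(m-r)(n-r)$ for $P^1_{123}$. By [XFLP21, Rem. 3.2], the latter is attained when $n=r^2$ and $r\ge2$. [MFL25] proved Theorem 2 and suggested, from computations, that it is sharp and that the bound for $P^1_{123}$ can be lowered. [FLP21] studied rank against sparsity numerically for least-squares solvers, and [FL18, XFLP21, FL26] gave structured sparse solvers with approximately minimum norm. Our §3 is related to Valiant's theorem [Val77] that $(n-k)^2$ entries of a generic $n\times n$ matrix must be changed to bring its rank down to $k$.

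**Organization and Contributions.** In §2, we turn Theorem 2 into an equality that concerns all solvers. Under a connectivity hypothesis, almost every scaling of $A$ has no simultaneous solver with fewer than $\beta$ nonzeros, and 1-norm minimization finds a sparsest one (Theorem 5). The same follows for generic $A$, so Theorem 2 is sharp for all $m,n,r$. We also show that no weaker hypothesis on the row and column spaces suffices when $r<\min\{m,n\}$.

In §3, we prove our main result, Theorem 8, which gives the exact generic sparsity under every bound on the rank. Every $A$ has a simultaneous solver with at most $\beta$ nonzeros and rank at most $2r$. For generic $A$, lowering the rank to $s<2r$ costs exactly $(m-s)(n-s)$ further nonzeros.

In §4, we prove the bound $r^2+(m-r)\min\{n,r^2\}$ for $P^1_{123}$ and show that it is sharp for all $m,n,r$. In §5, we list some open questions.

**Notation.** We write $\|H\|_0$ for the number of nonzeros, $\mathcal R(\cdot)$ and $\mathcal K(\cdot)$ for range and kernel, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a set $S$ of positions, $\mathbb R^S$ is the space of $n\times m$ matrices supported in $S$. A nonzero member of a subspace is *elementary* if its support is inclusion-minimal. Up to scalars, a subspace has finitely many elementary members.

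For $B\in\mathbb R^{n\times m}$ of rank $s$, let

$$\mathcal T(B):=\{BY+Y'B: Y\in\mathbb R^{m\times m},\ Y'\in\mathbb R^{n\times n}\}.$$

This space has dimension $s(m+n-s)$, and $\mathcal T(B)^\perp=\{\Omega: B^\top\Omega=0,\ \Omega B^\top=0\}$. In particular, $\mathcal T(A^\dagger)=\mathcal N_{134}^\perp$ has dimension $\beta$. We call $S$ *determining* for $A$ if no nonzero member of $\mathcal T(A^\dagger)$ vanishes on $S$. A determining set has at least $\beta$ elements.

Let $\operatorname{td}(X)$ be the transcendence degree over $\mathbb Q$ of the field $\mathbb Q(X)$ generated by the entries of $X$. An $m\times n$ or $n\times m$ matrix $X$ of rank $s$ is *generic* if $\operatorname{td}(X)=s(m+n-s)$. Almost every matrix in the manifold of rank-$s$ matrices is generic. Because $\mathbb Q(A^\dagger)=\mathbb Q(A)$, the matrix $A^\dagger$ is generic whenever $A$ is. We use two standard facts.

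- **(G1)** A polynomial over $\mathbb Q$ that vanishes at a generic rank-$s$ matrix vanishes at all rank-$s$ matrices. This is because the matrices of rank at most $s$ form an irreducible variety of dimension $s(m+n-s)$.
- **(G2)** If a first-order property over the reals, with rational coefficients, holds on a dense set of rank-$s$ matrices, then it holds at every generic one. Indeed, by quantifier elimination [BCR98] and (G1), its truth value is constant on the rank-$s$ matrices near a generic one.

## 2 Sparsest simultaneous universal solvers

A *scaling* of $A$ is a matrix $PAQ$, where $P=\operatorname{Diag}(p)$ and $Q=\operatorname{Diag}(q)$ have positive diagonals. "Almost every scaling" refers to Lebesgue measure on $(p,q)$.

**Lemma 3.** *For every $A$ and almost every scaling of it, each of $P^1_{134}$ and $P^1_{123}$ has a unique optimal solution, and that solution is extreme.*

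*Proof.* Scaling replaces $\mathcal N$ by $Q^{-1}\mathcal NP^{e}$, with $e=-1$ for $\mathcal N_{134}$ and $e=1$ for $\mathcal N_{123}$. Suppose that $H$ is optimal for $PAQ$ and not extreme. Then some elementary $N\in\mathcal N$ has its support inside that of $H$. The function $t\mapsto\|H+tQ^{-1}NP^e\|_1$ is affine near $0$ and is minimized at $0$, so

$$\sum_{(j,i)\in\operatorname{supp}(N)}\operatorname{sign}(H_{ji})\,N_{ji}\,q_j^{-1}p_i^{e}=0 .$$

This is a nontrivial equation in $(p,q)$, and up to scalars there are finitely many such equations. So, for almost every scaling, all optimal solutions are extreme. The optimal set is then nonempty, finite and convex, hence a single point. ∎

A subspace of $\mathbb R^n$ is *connected* if there is no partition of the coordinates into two nonempty parts such that it is the sum of two subspaces, one supported on each part. Equivalently, its orthogonal projector is an irreducible matrix. The next proof starts from the Cauchy–Binet expansion that underlies the convex-combination formulas of [Ber86, BT90].

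**Lemma 4.** *Let $R\in\mathbb R^{r\times n}$ have rank $r$ and a connected row space. Suppose that $Y\in\mathbb R^{r\times n}$ satisfies*

$$\operatorname{tr}\big(YWR^\top(RWR^\top)^{-1}\big)=0$$

*for every $W=\operatorname{Diag}(w)$ with $w>0$. Then every row of $Y$ lies in the row space of $R$.*

*Proof.* Let $R_J$ be the submatrix with columns $J$. We have

$$\det\big((R+tY)WR^\top\big)=\sum_{|J|=r}\det(R_J+tY_J)\det(R_J)\prod_{j\in J}w_j .$$

By hypothesis, the derivative at $t=0$ vanishes for all $w>0$. Comparing coefficients gives

$$\operatorname{tr}(R_J^{-1}Y_J)=0\quad\text{whenever $R_J$ is nonsingular.}\tag{1}$$

Permuting columns and multiplying $R$ and $Y$ on the left by the same nonsingular matrix, we may assume that $R=[I_r\ \ F]$. Let $E$ consist of the first $r$ columns of $Y$. By (1), $\operatorname{tr}(E)=0$, so (1) also holds for $Y-ER=:[0\ \ Y']$. The maximal minors of $[I_r\ \ F+tY']$ are, up to sign, the minors of $F+tY'$. Therefore every minor of $F+tY'$ that is nonzero at $t=0$ has derivative zero there.

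Consider the bipartite graph on the rows and columns of $F$ whose edges are the nonzeros of $F$. It is connected, because otherwise the row space of $R$ would split. Suppose that $Y'\ne0$. Choose $Y'_{ac}\neq0$ with $a$ and $c$ as close as possible in this graph, and take a shortest path $a=a_1,c_1,a_2,\dots,a_h,c_h=c$.

On rows $a_1,\dots,a_h$ and columns $c_1,\dots,c_h$, the matrix $F$ is lower bidiagonal and nonsingular. On the same rows and columns, the only nonzero of $Y'$ is $Y'_{ac}$, because all other row–column pairs are closer. The corresponding minor of $F+tY'$ has derivative $\pm Y'_{ac}\prod_{i<h}F_{a_{i+1}c_i}\ne0$, a contradiction. Hence $Y=ER$. ∎

**Theorem 5.** *Suppose that $\mathcal R(A)$ and $\mathcal R(A^\top)$ are connected. Then almost every scaling of $A$ has the following properties.*

1. *The support of every simultaneous solver $H$ is determining, so $\|H\|_0\ge\beta$.*
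2. *A simultaneous solver is extreme if and only if it has exactly $\beta$ nonzeros. Taking supports is a bijection from the extreme solutions to the determining sets of size $\beta$.*
3. *$P^1_{134}$ has a unique optimal solution, and it is a sparsest simultaneous solver.*

*Proof.* Let $\mathcal T:=\mathcal T(A^\dagger)$, and let $A=CR$ be a rank factorization. We have $\mathcal T((PAQ)^\dagger)=Q\mathcal TP$ and $(PAQ)^\dagger=(RQ)^\dagger(PC)^\dagger$. For an elementary $X\in\mathcal T$, define the rational function

$$f_X(P,Q):=\langle QXP,(PAQ)^\dagger\rangle=\operatorname{tr}\big(X^\top Q^2R^\top(RQ^2R^\top)^{-1}(C^\top P^2C)^{-1}C^\top P^2\big).$$

We claim that $f_X\not\equiv0$. Suppose otherwise. Setting $P=I_m$ and applying Lemma 4 with $Y=C^\dagger X^\top$, we see that $X$ maps $\mathcal R(A)$ into $\mathcal R(A^\top)$. Every member of $\mathcal T$ maps $\mathcal R(A)^\perp$ into $\mathcal R(A^\top)$. So all columns of $X$ lie in $\mathcal R(A^\top)$. Zeroing all but one column of $X$ therefore leaves a member of $\mathcal T$. As $X$ is elementary, it has only one nonzero column.

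The same argument for $A^\top$, now setting $Q=I_n$, shows that $X$ has only one nonzero row, and that this row lies in $\mathcal R(A)$. Thus $X$ is a multiple of $\mathbf e_j\mathbf e_i^\top$, with $\mathbf e_j\in\mathcal R(A^\top)$ and $\mathbf e_i\in\mathcal R(A)$. Connectivity forces $m=n=1$, and then $f_X=X/A\ne0$. This proves the claim.

Now take a scaling for which Lemma 3 holds and every $f_X(P,Q)$ is nonzero. Almost every scaling qualifies. Each simultaneous solver $H$ of $PAQ$ satisfies

$$\langle QXP,H\rangle=f_X(P,Q)\neq0$$

for every elementary $X\in\mathcal T$. So the support of $H$ meets the support of every elementary member of $\mathcal T$, and hence of every nonzero member. This proves part 1.

By part 1 and Theorem 2, extreme solutions have exactly $\beta$ nonzeros. Conversely, let $S$ be determining with $|S|=\beta$. Taking orthogonal complements and counting dimensions gives $\mathbb R^S\oplus\mathcal N_{134}=\mathbb R^{n\times m}$ for the scaled matrix. So exactly one solver is supported in $S$, and it is extreme. By part 1, its support is all of $S$. This proves part 2, and part 3 follows from Lemma 3. ∎

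**Corollary 6.** *For all $m,n\ge r\ge1$, every generic $A$ has the three properties in Theorem 5.*

*Proof.* If $r=\min\{m,n\}$, then $\beta=mn$ and the only solver is $A^\dagger$, which has no zeros by (G1). Otherwise, consider the dense set of rank-$r$ matrices whose $r\times r$ minors are all nonzero. Their row spaces are connected, because a splitting with parts of sizes $n_1,n_2$ would give $r=\min\{r,n_1\}+\min\{r,n_2\}>r$. Likewise, their column spaces are connected. Applying Theorem 5 with scalings near the identity, the properties hold on a dense set. Now use (G2). ∎

Theorem 5 also covers very sparse matrices. The oriented edge–vertex incidence matrix of a 2-connected graph has $2m$ nonzeros and rank $n-1$, and its row and column spaces are connected. For almost every scaling of it, each simultaneous solver has at least $(m+1)(n-1)$ nonzeros.

Scaling cannot be omitted: the $n\times n$ all-ones matrix has $\beta=2n-1$, but $I_n/n$ is a simultaneous solver. Connectivity cannot be omitted either.

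**Proposition 7.** *Let $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^n$ have dimension $r<\min\{m,n\}$, and suppose that one of them is not connected. Then there is an $A$ with $\mathcal R(A)=\mathcal U$ and $\mathcal R(A^\top)=\mathcal V$, every scaling of which has a simultaneous solver with fewer than $\beta$ nonzeros.*

*Proof.* By transposition, assume that $\mathcal U=\mathcal U_1\oplus\mathcal U_2$, with parts $K_1,K_2$. We can label the parts so that $\dim\mathcal U_1<\min\{r,|K_1|\}$. To do so, take a zero summand if there is one, and otherwise use $r<m$. Choose $i\in K_1$ with $\mathbf e_i\notin\mathcal U$, a nonzero $w\in\mathcal U_2$, and an elementary $v\in\mathcal V$. Choose $A$ with the prescribed spaces and $A^\top w=v$.

We will use only that $\mathcal R(A)$ splits along $K_1,K_2$ and omits $\mathbf e_i$, and that $v=A^\top w$ is elementary with $w$ supported on $K_2$. These facts persist under scaling, with $Qv$ and $P^{-1}w$ in place of $v$ and $w$. So it suffices to treat $A$.

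Let $X:=v\mathbf e_i^\top\in\mathcal T(A^\dagger)$, and let $S$ be the set of its zeros. Then $\langle X,A^\dagger\rangle=w^\top AA^\dagger\mathbf e_i=0$. A member of $\mathcal T(A^\dagger)$ that vanishes on $S$ has the form $v'\mathbf e_i^\top$. Applying it to some $z\in\mathcal R(A)^\perp$ with $z_i\ne0$ shows that $v'\in\mathcal R(A^\top)$, so $v'$ is a multiple of $v$.

It follows that $\mathbb R^S+\mathcal N_{134}=X^\perp$, and this space contains $A^\dagger$. The quotient $X^\perp/\mathcal N_{134}$ has dimension $\beta-1$, so it is spanned by the images of $\beta-1$ unit matrices. Hence some solver has at most $\beta-1$ nonzeros. ∎

## 3 Sparsest simultaneous universal solvers of bounded rank

For $0\le k\le\min\{m,n\}-r$, let

$$\beta_k:=\begin{cases}\beta+(m-r-k)(n-r-k), & k<r;\\ \beta, & k\ge r.\end{cases}$$

**Theorem 8.** *Let $0\le k\le\min\{m,n\}-r$.*

1. *Every $A$ of rank $r$ has a simultaneous solver with rank at most $r+k$ and at most $\beta_k$ nonzeros. One can be computed by Gaussian elimination.*
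2. *If $A$ is generic, then every simultaneous solver of rank at most $r+k$ has at least $\beta_k$ nonzeros.*

The change at rank $2r$ is abrupt. For generic $A$ with $m=n=1000$ and $r=10$, a solver of rank at most $19$ needs $982{,}261$ nonzeros, while $19{,}900$ suffice at rank $20$.

### 3.1 Construction

*Proof of Theorem 8, part 1.* Let the columns of $V$ and $U$ be bases of $\mathcal K(A)$ and $\mathcal K(A^\top)$. Choose them so that $V$ has an identity matrix in a set $J$ of $n-r$ rows, and $U$ has one in a set $K$ of $m-r$ rows. Let $G:=A^\dagger[J,K]$. For any $W$, the matrix $H:=A^\dagger-VWU^\top$ is a simultaneous solver with

$$\operatorname{rank}(H)\le r+\operatorname{rank}(W),\qquad H[J,K]=G-W .$$

There are $\beta$ positions outside $J\times K$.

If $\operatorname{rank}(G)\le k$, which always holds for $k\ge r$, take $W:=G$. Otherwise, choose a nonsingular $k\times k$ submatrix $G[J',K']$ and take $W:=G[\cdot,K']\,G[J',K']^{-1}G[J',\cdot]$, with $W:=0$ if $k=0$. This is the elimination step used in [Val77]. Then $G-W$ vanishes on $k$ rows and $k$ columns, so it has at most $(n-r-k)(m-r-k)$ nonzeros. ∎

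### 3.2 Lower bound

Let $A$ be generic, let $B:=A^\dagger$, and let $H=B+N$ with $N\in\mathcal N_{134}$. The row and column spaces of $N$ are orthogonal to those of $B$, so $\operatorname{rank}(H)=r+\operatorname{rank}(N)$.

Corollary 6 settles part 2 for $k\ge r$. Also, $\beta_k$ is nonincreasing in $k$, and $B$ has $mn=\beta_0$ nonzeros by (G1). So, for the rest of the proof, we may assume that

$$1\le k=\operatorname{rank}(N)<r,\qquad\text{and hence}\qquad m,n\ge r+k>2k .\tag{2}$$

Let $S$ be the support of $H$, and let $Z$ be its complement. We must show that

$$|Z|\le mn-\beta_k=(r+k)(m+n-r-k)-\beta .\tag{3}$$

A parameter count suggests (3), but two things could defeat it. First, the zeros might impose dependent conditions on a matrix of rank $r+k$. This does happen for $k\ge r$. Second, $B$ and $N$ might share singular values, so that one $H$ serves a continuum of matrices $A$. Related transversality questions for zero patterns and singular values are studied in [CS25].

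We use derivations $\delta:\mathbb R\to\mathbb R$, that is, additive maps satisfying the product rule, applied entrywise. For a real matrix $X$, let $\mathcal D(X):=\{\delta X:\delta\text{ a derivation}\}$. We need two facts.

- **(D1)** $\mathcal D(X)$ is a real vector space of dimension $\operatorname{td}(X)$; see [Lan02, Chap. VIII, §5]. Applying the product rule to a rank factorization gives $\mathcal D(X)\subseteq\mathcal T(X)$. In particular, $\mathcal D(B)=\mathcal T(B)$.
- **(D2)** A unit vector in a $d$-dimensional subspace defined over a field $\mathbb K\subseteq\mathbb R$ has transcendence degree at most $d-1$ over $\mathbb K$. Indeed, its $d$ coordinates in a basis over $\mathbb K$ satisfy a nontrivial quadratic equation.

Take singular-value decompositions

$$B=\sum_{a=1}^r\sigma_av_au_a^\top,\qquad N=\sum_{b=r+1}^{r+k}\sigma_bv_bu_b^\top ,$$

with the first $r$ terms in any order. Together they form a singular-value decomposition of $H$. For $a\le r$, let $B_a$ be the sum of the first $a$ terms. Let $\mathbb F_a$ be the field generated by the first $a$ triples $(\sigma_c,u_c,v_c)$, with $\mathbb F_0:=\mathbb Q$.

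**Lemma 9.** *For $1\le a\le r$, we have $\operatorname{td}(\mathbb F_a/\mathbb F_{a-1})=m+n-2a+1$. The values $\sigma_1,\dots,\sigma_r$ are distinct, and $B_a$ is generic of rank $a$.*

*Proof.* By orthonormality and (D2), the $a$-th transcendence degree is at most $1+(m-a)+(n-a)$. These bounds sum to $\beta$. As $\mathbb F_r$ contains the entries of $B$, all of them are attained. In particular, $\sigma_a$ is transcendental over $\mathbb F_{a-1}$, so the $\sigma_a$ are distinct. It follows that $\mathbb F_a$ is algebraic over $\mathbb Q(B_a)$, and so $\operatorname{td}(B_a)=a(m+n-a)$. ∎

The next proof adapts the classical argument that secant varieties grow strictly until they fill the ambient space; see [Zak93].

**Lemma 10.** *If $\Omega\in\mathbb R^Z$ satisfies $\Omega u_a=0$ and $\Omega^\top v_a=0$ for all $a\le k$, then $\Omega=0$.*

*Proof.* Let $\pi$ be the coordinate projection onto $\mathbb R^Z$. Since $\pi B=-\pi N$, (D1) gives

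$$\pi\mathcal T(B)=\pi\mathcal D(B)=\pi\mathcal D(N)\subseteq\pi\mathcal T(N).$$

The dimension of $\pi\mathcal T(X)$ is the rank of the map $(Y,Y')\mapsto\pi(XY+Y'X)$, whose minors are integer polynomials in $X$. Both $N$ and $B_k$ have rank $k$, and $B_k$ is generic. So (G1) gives $\dim\pi\mathcal T(N)\le\dim\pi\mathcal T(B_k)$. As $\mathcal T(B_k)\subseteq\mathcal T(B)$, we conclude that

$$\pi\mathcal T(B_k)=\pi\mathcal T(B).\tag{4}$$

The conditions on $\Omega$ are linear over $\mathbb F_k$. If they have a nonzero solution, then they have one with entries in $\mathbb F_k$. This $\Omega$ is orthogonal to $\mathcal T(B_k)$, hence to $\mathcal T(B)$ by (4). Because $k<r$, we get $\Omega u_{k+1}=0$.

So $u_{k+1}$ is orthogonal to $u_1,\dots,u_k$ and to a nonzero row of $\Omega$. These are $k+1$ mutually orthogonal nonzero vectors over $\mathbb F_k$. By (D2),

$$\operatorname{td}(\mathbb F_{k+1}/\mathbb F_k)\le1+(m-k-2)+(n-k-1),$$

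which contradicts Lemma 9. ∎

The next lemma handles shared singular values. Its proof uses the result of §2.

**Lemma 11.** *Suppose that $\Omega\in\mathbb R^Z$ satisfies $\Omega u_a=t_av_a$ and $\Omega^\top v_a=t_au_a$ for all $a\le r$, where at most $k$ of the real numbers $t_a$ are nonzero. Then $\Omega=0$.*

*Proof.* Lemmas 9 and 10 hold for every ordering of the first $r$ triples. So we may assume that $t_a\ne0$ exactly for $a\le h$, where $h\le k$. If $h=0$, apply Lemma 10. Suppose that $h\ge1$, and scale $\Omega$ so that $t_1=1$. Put

$$B':=\sum_{a\le h}t_av_au_a^\top,\qquad N':=\Omega-B',\qquad\rho:=\operatorname{rank}(N').$$

We derive incompatible upper and lower bounds on $\rho$.

Let $\mathbb K:=\mathbb F_k(t_2,\dots,t_h)$. By Lemma 10, $\Omega$ is the only member of $\mathbb R^Z$ that satisfies the given equations for $a\le k$. These equations are linear over $\mathbb K$, so $\Omega$ and $N'$ have entries in $\mathbb K$.

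We have $N'u_a=0$ and $N'^\top v_a=0$ for all $a\le r$. Thus $u_{k+1}$ lies in $\mathcal K(N')\cap\{u_1,\dots,u_k\}^\perp$, which is defined over $\mathbb K$ and has dimension $m-\rho-k$. Similarly, $v_{k+1}$ lies in a subspace over $\mathbb K$ of dimension $n-\rho-k$. By Lemma 9 and (D2),

$$m+n-2k-1\le(h-1)+1+(m-\rho-k-1)+(n-\rho-k-1).$$

That is,

$$2\rho\le h-1.\tag{5}$$

Next, $\Omega$ vanishes on $S$. So, for every derivation $\delta$, the matrices $\delta B'$ and $-\delta N'$ agree on $S$. We have $\mathcal D(B')\subseteq\mathcal T(B')\subseteq\mathcal T(B)$, and $S$ is determining by Corollary 6. Hence restriction to $S$ is injective on $\mathcal D(B')$, and (D1) gives

$$\operatorname{td}(B')\le\operatorname{td}(N')\le\rho(m+n).$$

On the other hand, $B_h$ has the same row and column spaces as $B'$. So it lies in a space of dimension $h^2$ defined over $\mathbb Q(B')$. By Lemma 9,

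$$\operatorname{td}(B')\ge\operatorname{td}(B_h)-h^2=h(m+n-2h)>\tfrac12h(m+n),$$

where the last step uses $m+n>4k\ge4h$, from (2). Hence $2\rho>h$, contradicting (5). ∎

*Proof of Theorem 8, part 2.* Let $\Gamma$ be the set of $b\in\{r+1,\dots,r+k\}$ such that $\sigma_b=\sigma_a$ for some $a\le r$. By Lemma 9, this $a$ is unique; call it $a(b)$. We bound $\operatorname{td}(H)$ from both sides.

The field $\mathbb Q(H,\sigma_1,\dots,\sigma_r)$ is algebraic over $\mathbb Q(H)$. For $a\le r$, the unit vector $u_a$ lies in $\mathcal K(H^\top H-\sigma_a^2I_m)$. This space is defined over that field and has dimension $1+|\{b\in\Gamma:a(b)=a\}|$. Also, $v_a=Hu_a/\sigma_a$. Applying (D2) for each $a$, we obtain

$$\beta=\operatorname{td}(B)\le\operatorname{td}(H)+|\Gamma| .\tag{6}$$

For any derivation $\delta$ and any $c\le r+k$, we have $u_c^\top\delta u_c=v_c^\top\delta v_c=0$, because these are unit vectors. Applying $\delta$ to the singular-value decomposition of $H$ therefore gives $v_c^\top(\delta H)u_c=\delta\sigma_c$. So $\delta H$ is orthogonal to

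$$E_b:=v_bu_b^\top-v_{a(b)}u_{a(b)}^\top\qquad(b\in\Gamma).$$

Moreover, $\delta H$ lies in $\mathcal T(H)$ and vanishes on $Z$.

We claim that these $|Z|+|\Gamma|$ linear conditions are independent on $\mathcal T(H)$. Suppose that $\Omega-\sum_{b\in\Gamma}\lambda_bE_b$ is orthogonal to $\mathcal T(H)$, with $\Omega\in\mathbb R^Z$. Then, for each $a\le r$,

$$\Omega u_a=t_av_a,\qquad\Omega^\top v_a=t_au_a,\qquad\text{where } t_a:=-\sum_{b\in\Gamma:\,a(b)=a}\lambda_b .$$

At most $|\Gamma|\le k$ of the $t_a$ are nonzero, so $\Omega=0$ by Lemma 11. Taking the inner product with $v_bu_b^\top\in\mathcal T(H)$ then gives $\lambda_b=0$ for every $b\in\Gamma$. This proves the claim. By (D1),

$$\operatorname{td}(H)\le(r+k)(m+n-r-k)-|Z|-|\Gamma| .\tag{7}$$

Combining (6) and (7), the term $|\Gamma|$ cancels, and we get (3). ∎

**Corollary 12.** *For generic $A$, the least rank of an extreme solution of $P^1_{134}$ is $\min\{2r,m,n\}$. In particular, the 1-norm minimizer has full rank when $2r\ge\min\{m,n\}$.*

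*Proof.* By Corollary 6, the extreme solutions are the solvers with $\beta$ nonzeros. We have $\beta_k=\beta$ exactly when $r+k\ge\min\{2r,m,n\}$. Now apply Theorem 8. ∎

## 4 Sparsity of minimum-rank universal least-squares solvers

The bound of [XFLP21] for $P^1_{123}$ equals $r^2+(m-r)n$. We show that $n$ can be replaced by the number of nonzero rows, which never exceeds $r^2$. For $n\ge r^2$, the resulting bound matches the lower bound in [XFLP21, Rem. 3.2].

**Theorem 13.** *Let $m,n\ge r\ge1$.*

1. *If an extreme solution $H$ of $P^1_{123}$ has $\ell$ nonzero rows, then $\ell\le\min\{n,r^2\}$ and $\|H\|_0\le r^2+(m-r)\ell$.*
2. *If $A$ is generic, then $\|H\|_0=r^2+(m-r)\ell$ for every such $H$, and the optimal solution is unique and extreme.*
3. *For every generic $A$ in some nonempty open set of rank-$r$ matrices, the optimal solution has exactly $r^2+(m-r)\min\{n,r^2\}$ nonzeros.*

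*Proof.* Write $A=UR$, where the $r$ columns of $U$ are orthonormal. By Theorem 1, the feasible solutions are the matrices $H=GU^\top$ with $RG=I_r$. Let row $j$ of $H$ have support $S_j$, and put

$$L_j:=\{g\in\mathbb R^r:\operatorname{supp}(Ug)\subseteq S_j\}.$$

Let $\mathcal G$ be the space of $n\times r$ matrices whose $j$-th row lies in $L_j$ for every $j$. Then $H$ is extreme if and only if multiplication by $R$ is injective on $\mathcal G$.

*Part 1.* Injectivity gives $\sum_j\dim L_j\le r^2$. For each nonzero row, we have both $\dim L_j\ge1$ and $\dim L_j\ge r-(m-|S_j|)$. Summing each inequality over the nonzero rows gives the two bounds.

*Part 2.* Consider the dense set of $A$ for which all $r\times r$ minors of $U$ are nonzero. There, $\dim L_j=r-(m-|S_j|)$ for each nonzero row, and $L_j=0$ for each zero row. As the supports $S_j$ vary, only finitely many subspaces $R\mathcal G\subseteq\mathbb R^{r\times r}$ arise. Choose a nonsingular $M$, arbitrarily near $I_r$, outside all of those that are proper.

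For the matrix $UM^{-1}R$, feasibility reads $RG=M$. So every feasible solution has $R\mathcal G=\mathbb R^{r\times r}$, and every extreme one has $\sum_j\dim L_j=r^2$. This gives the asserted equality on a dense set, and (G2) extends it to all generic $A$. The last assertion follows from Lemma 3 and (G2).

*Part 3.* Let $\ell:=\min\{n,r^2\}$. Choose disjoint column sets $J_1,\dots,J_r$, each of size between $1$ and $r$, with total size $\ell$. For each $a$, choose affinely independent vectors $w_j\in\mathbf e_a^\perp\subset\mathbb R^r$, for $j\in J_a$, with sum zero and $\|w_j\|_\infty<1$. Let column $j\in J_a$ of $R$ be $\mathbf e_a+w_j$, and let all other columns be zero.

If $Rx=\mathbf e_a$, then the $a$-th equation gives $\|x\|_1\ge1$, with equality only if $x$ is nonnegative and supported on $J_a$. By affine independence, the unique minimum 1-norm solution equals $1/|J_a|$ on $J_a$ and zero elsewhere. So the $m\times n$ matrix $A_0:=\begin{bmatrix}R\\0\end{bmatrix}$ has rank $r$, and its unique optimal solution $H_0$ has $\ell$ nonzero rows.

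Let $A_t\to A_0$ through rank-$r$ matrices, so that $A_t^\dagger\to A_0^\dagger$, and let $H_t$ be optimal for $A_t$. The matrices

$$A_t^\dagger+(I_n-A_t^\dagger A_t)H_0A_tA_t^\dagger$$

are feasible for $A_t$ and converge to $H_0$. So $\limsup\|H_t\|_1\le\|H_0\|_1$. Every limit point of $H_t$ is then optimal for $A_0$, and hence $H_t\to H_0$. Therefore, in a neighborhood of $A_0$, every optimal solution has at least $\ell$ nonzero rows. Parts 1 and 2 complete the proof. ∎

So the bound of [XFLP21] is sharp exactly when $n\le r^2$ or $m=r$. In all other cases, Theorem 13 gives a strictly smaller bound that does not depend on $n$.

## 5 Outlook

Theorem 5 needs only a scaling in general position, whereas the lower bound of Theorem 8 uses a fully generic matrix. We do not know whether scaling suffices there when all $r\times r$ minors of $A$ are nonzero.

Corollary 12 shows that low 0-norm forces extra rank, but the solutions computed in [MFL25] have nearly full rank even when $m=n=4r$. It would be useful to know whether, for generic $A$, the rank of an extreme solution always equals the size of a maximum matching in its support.

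Finally, our results count exact zeros. Lower bounds on the magnitudes of the nonzero entries would be needed to predict counts made with a numerical tolerance.
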